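\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Convex Piecewise Polynomial Counterexample to Point Convergence\\ of Adaptive Gradient Optimizers in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chakrabarti and Chopra describe Adam, AdaBelief, and their AdamSSM algorithm by one state-space model, and their convergence theorem concludes that the gradient tends to zero. For gradient flow, either convexity or a \L{}ojasiewicz inequality upgrades this conclusion to convergence of bounded trajectories to a point. We show that for these optimizers even the two hypotheses together do not. For every choice of hyperparameters in the range of that theorem, we construct a convex, coercive, piecewise polynomial function on $\R^4$, of any prescribed finite smoothness, on which an open set of initial points gives bounded trajectories with no limit. We also identify a remedy. If the second moment does not forget too quickly, an arbitrarily small direct gradient term makes every bounded trajectory converge, at an exponential rate, on every analytic or twice continuously differentiable semialgebraic function. Thus a zero in the first-moment transfer function guarantees point convergence, while the zero that AdamSSM adds to the second-moment transfer function does not.
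\end{abstract}

\section{Introduction}

We study continuous-time algorithms for the problem
\begin{align}
\min_{x\in\R^d} f(x), \label{eq:opt}
\end{align}
where $f$ is twice continuously differentiable. Write $g_i(t)=\nabla_i f(x(t))$. Chakrabarti and Chopra~\cite{CC} model a family of adaptive gradient methods by ordinary differential equations (ODEs). With the usual square root in the denominator and a first-moment filter of unit gain, their model reads, for $i\in\{1,\dots,d\}$,
\begin{align}
\dot\mu_i&=-\lambda_1\mu_i+\lambda_1 g_i, \label{eq:mu}\\
\dot\zeta_i&=-\lambda_3\zeta_i+\lambda_3\nu_i,\qquad
\dot\nu_i=\lambda_4\zeta_i-\lambda_5\nu_i+\lambda_6(g_i-\theta\mu_i)^2, \label{eq:nu}\\
\dot x_i&=-\frac{\lambda_7\mu_i+\lambda_8 g_i}{\alpha(t)\sqrt{\nu_i}}, \label{eq:x}
\end{align}
with $\mu(0)=\zeta(0)=0$ and $\nu_i(0)>0$. The factor $\alpha$ is the bias correction. The AdamSSM algorithm of~\cite{CC} is the case
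\begin{align}
\lambda_1=b_1,\quad \lambda_3=\lambda_6=b_2,\quad \lambda_4=b_3,\quad \lambda_5=b_2+b_3,\quad \lambda_7=1,\quad \lambda_8=0, \label{eq:b}
\end{align}
with $\theta=0$ and $\alpha(t)=(1-(1-b_1)^{t+1})/\sqrt{1-(1-b_2)^{t+1}}$. Taking $b_3=0$ gives Adam~\cite{KB}. Taking $b_3=0$ and $\theta=1$ gives AdaBelief~\cite{Zhuang}. The model has no stabilizer $\epsilon$ in the denominator of~\eqref{eq:x}; the condition $\nu_i(0)>0$ takes its place.

In~\cite{CC}, convergence to a critical point means $\nabla f(x(t))\to0$. We ask whether this can be improved to convergence of $x(t)$ itself. Some structure on $f$ is needed even for gradient flow, and two kinds are classical. Bounded gradient trajectories converge if $f$ is convex~\cite{Bruck}, and they converge if $f$ is analytic or semialgebraic~\cite{Loj,Kur}. Adding momentum preserves convergence for convex and for analytic functions~\cite{Alv,HJ}. One would therefore expect~\eqref{eq:mu}--\eqref{eq:x} to converge at least when $f$ is both convex and semialgebraic. We show that this expectation is false.

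\subsection{Related work}

Belotto da Silva and Gazeau~\cite{BG} introduced the energy function for the Adam ODE that we use below. Barakat and Bianchi~\cite{BB} proved convergence to a single point under a \L{}ojasiewicz inequality, assuming $\epsilon>0$ and a strictly positive second-moment field. Huffman and Cohen~\cite{HC} proved a noiseless mean-field version, also with $\epsilon>0$. In these results the learning rates stay between two positive constants. In~\eqref{eq:x} they become unbounded, and so may their ratios.

The known examples of non-convergence rely on features that are absent here. Those in~\cite{RKK} use a changing sequence of losses, and those in~\cite{BW,Toint} use a fixed positive step size. Two continuous-time examples are closest to ours. Huffman and Cohen~\cite{HC} construct a periodic orbit for parameters with $b_2>4b_1$, where the energy can increase. Their construction, like ours, inflates a second moment by a force that produces little momentum. Wang and Ning~\cite{WN} obtain a bounded non-convergent AdamW trajectory on a convex polynomial, using weight decay and a prescribed positive second-moment field. Our example has exact gradients, no weight decay, and an eventually decreasing energy, and it covers the default hyperparameters.

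Bolte and Pauwels~\cite{BP} constructed smooth convex counterexamples for several other methods by interpolating infinitely many level sets. That freedom is not available for semialgebraic functions. In our example the infinitely many turns of the trajectory are generated by the optimizer.

On the positive side, Bensaid, Po\"ette, and Turpault~\cite{BPT} proved convergence of the RMSProp iterates under conditions on the step size. Bai et al.~\cite{Bai} showed that Adam can converge linearly, locally, on degenerate monomials, because the second moment decouples from the squared gradient. Our Theorem~\ref{thm:pos} shows that, with a direct gradient term, exponential convergence holds for all bounded trajectories and all \L{}ojasiewicz functions. Such terms already appear in NAdam~\cite{Dozat} and QHAdam~\cite{MY}.

\subsection{Our contributions}

{$\bullet$} For all stable parameters with $\lambda_8=0$, we give a convex, coercive, piecewise polynomial function on $\R^4$ with bounded Hessian on which $\nabla f(x(t))\to0$ but $x(t)$ has no limit. This happens for an open set of initial points and all sufficiently small $\nu(0)$. To our knowledge, it is the first example showing that the \L{}ojasiewicz--Kurdyka convergence theorem fails for the Adam flow in its dissipative range. See Section~\ref{sec:neg}.

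{$\bullet$} For $\lambda_8>0$, under a condition that reads $b_2<2b_1$ for Adam's filters, we prove exponential convergence of every bounded trajectory under a \L{}ojasiewicz inequality with any exponent. In this parameter range, $\lambda_8>0$ is therefore necessary and sufficient for point convergence on semialgebraic functions. See Section~\ref{sec:pos}.

\section{The state-space model}

This section records the assumptions and two elementary facts. All proofs are in the supplemental material, and none of them uses the convergence theorem of~\cite{CC}.

\begin{assumption}\label{as:1}
The parameters satisfy $\lambda_1,\lambda_3,\lambda_6>0$, \ $0\le\lambda_4<\lambda_5<4\lambda_1$, \ $\lambda_7,\lambda_8\ge0$, \ $\lambda_7+\lambda_8>0$, and $\theta\in\{0,1\}$.
\end{assumption}

\begin{assumption}\label{as:2}
The function $\alpha$ is $C^1$ on $[0,\infty)$, $\inf\alpha>0$, and $\dot\alpha$ is integrable and tends to zero.
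\end{assumption}

Both hold under the conditions that~\cite{CC} imposes on Adam, AdaBelief, and AdamSSM. Any constant learning rate can be absorbed into $\alpha$.

Let $\phi$ be the impulse response of $(s+\lambda_3)/((s+\lambda_3)(s+\lambda_5)-\lambda_3\lambda_4)$, and let $-\rho$ be the slowest pole of this transfer function after cancellations. For Adam, $\phi(t)=e^{-b_2t}$ and $\rho=b_2$. We call
\begin{align}
N(t)=\phi(t)N(0)+\lambda_6\int_0^t\phi(t-s)\psi(s)\,ds \label{eq:filt}
\end{align}
a \emph{filtered signal} with input $\psi$ if $N(0)\ge0$ and $\psi\ge0$ is continuous. By~\eqref{eq:nu}, $\nu_i$ is a filtered signal with input $(g_i-\theta\mu_i)^2$.

\begin{prop}\label{prop:1}
Let Assumptions~\ref{as:1}--\ref{as:2} hold.

(a) We have $\rho>0$, and $\phi$ is positive and decreasing. There is $\kappa\in(0,1]$ such that every filtered signal satisfies
\begin{align}
\lambda_6\psi-\lambda_5N\le\dot N\le\lambda_6\psi-\rho N,\qquad N(t)\ge\kappa e^{-\rho(t-s)}N(s)\quad(s\le t). \label{eq:F}
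\end{align}

(b) Let $\lambda_8=0$ and let $f\ge0$ be coercive. Put $K=\frac{\lambda_7}{2\lambda_1\alpha}\sum_i\mu_i^2/\sqrt{\nu_i}$ and $E=f(x)+K$. Then the solution exists for all time and is bounded, $E$ has a limit, and $K$ is integrable. Moreover $E(t)\le Cf(x(0))$, where $C$ depends only on $\alpha$.
\end{prop}

\begin{remark}
Our proofs use~\eqref{eq:nu} only through~\eqref{eq:filt} and Proposition~\ref{prop:1}(a). They therefore apply to higher-order filters in which $\phi$ is any finite convex combination of decaying exponentials, with $\lambda_5=-\dot\phi(0)$.
\end{remark}

\section{A counterexample for the general algorithm}\label{sec:neg}

Fix an integer $k\ge2$ and $\delta\in(0,1)$. Put $p=6k+6$ and $W(u)=[u]_+^{k+1}/(k+1)$, where $[u]_+=\max\{u,0\}$. On $\R^4$, define the linear forms
\begin{align*}
z&=x_1+x_2, & u_+&=x_3-\delta^6(x_1+2x_2),\\
q&=x_3-2\delta^4(x_1-x_2), & u_-&=-x_3-\delta^6(2x_1+x_2),
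\end{align*}
and the function
\begin{align}
f_0(x)={}&\tfrac1p\left(z^2+\delta^{-9}q^2\right)^{p/2}+W(u_+)+W(u_-)\nonumber\\
&+u_+^p\left(25+(x_4-1)^2\right)+u_-^p\left(25+(x_4+1)^2\right)+W(|x_4|-2). \label{eq:f0}
\end{align}
We call a function \emph{piecewise polynomial} if it is polynomial on each part of a finite semialgebraic partition. Such a function is semialgebraic.

\begin{prop}\label{prop:2}
There is a convex, coercive, piecewise polynomial $f_\delta\in C^k(\R^4)$ with bounded Hessian that equals $f_0$ on $\{\|x\|^2\le6\}$. Its minimum is $0$, attained exactly on the segment $X^*=\{0\}^3\times[-2,2]$.
\end{prop}

For intuition, regard $\sqrt{\nu_i}$ as the mass of coordinate $i$. The first term of~\eqref{eq:f0} pushes $x_1$ and $x_2$ down with nearly equal forces, and it ties $x_3$ to a multiple of $x_1-x_2$ by a spring. The next two terms are walls. Near $X^*$ they are much stiffer than the first term.

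A collision with the wall $u_+=0$ produces a short gradient pulse. The pulse makes $x_1,x_2,x_3$ so heavy that they stall for a time at least of order $\log(1/z)$, and it leaves $x_2$ twice as heavy as $x_1$. When the masses have decayed, $x_1$ moves twice as fast as $x_2$, so the spring carries $x_3$ into the opposite wall. That collision reverses the mass ratio, and the process repeats at a slightly smaller scale. The fourth coordinate does not feel the pulses. It is pulled towards $-1$ and $+1$ in alternate stalls. The pull is tiny, but it decays so slowly that the normalization in~\eqref{eq:x} cancels its size.

\begin{theorem}\label{thm:neg}
Let Assumptions~\ref{as:1}--\ref{as:2} hold, let $\lambda_8=0$, and let $k\ge2$. For every sufficiently small $\delta>0$ there are a nonempty open set $\mathcal O\subset\R^4$ and a number $\bar\nu>0$ with the following property. For $f=f_\delta$, every solution of~\eqref{eq:mu}--\eqref{eq:x} with $x(0)\in\mathcal O$ and $\nu(0)\in(0,\bar\nu]^4$ is bounded, and
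\begin{enumerate}
\item[(a)] $f(x(t))\to0$ and $\nabla f(x(t))\to0$;
\item[(b)] $f(x(t))\ge c\,e^{-C\sqrt t}$ for some $c,C>0$ and all $t\ge0$;
\item[(c)] $x(t)$ has no limit as $t\to\infty$.
\end{enumerate}
\end{theorem}

\begin{corollary}[\bf Adam, AdaBelief, AdamSSM]\label{cor:1}
Let $b_1,b_2\in(0,1)$, $b_3\ge0$, and $b_2+b_3<4b_1$. Then the conclusion of Theorem~\ref{thm:neg} holds for the parameters~\eqref{eq:b} and both values of $\theta$, with or without bias correction.
\end{corollary}

This includes $b_1=0.67$ and $b_2=0.0067$, with every value of $b_3$ used in the experiments of~\cite{CC}. The example also shows that finite-length bounds for stabilized flows cannot be uniform in the stabilizer.

\begin{corollary}[\bf Stabilizer]\label{cor:2}
Fix the function and the initial condition in Theorem~\ref{thm:neg}. Replace $\sqrt{\nu_i}$ in~\eqref{eq:x} by $\sqrt{\nu_i}+\epsilon$ or by $\sqrt{\nu_i+\epsilon}$. Then the length $\int_0^\infty\|\dot x\|\,dt$ tends to infinity as $\epsilon\downarrow0$.
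\end{corollary}

\section{A zero in the first-moment dynamics}\label{sec:pos}

The transfer function from $g_i$ to the numerator of~\eqref{eq:x} is
\[
\frac{\lambda_8s+\lambda_1(\lambda_7+\lambda_8)}{s+\lambda_1}.
\]
Taking $\lambda_8>0$ adds a left half-plane zero to it. With this zero, any increase of the masses is bounded by a multiple of the energy dissipated, which rules out the pulses of Section~\ref{sec:neg}.

\begin{assumption}\label{as:3}
The function $f$ is $C^2$, and each critical point $x^*$ has a neighborhood on which $\|\nabla f(x)\|\ge c|f(x)-f(x^*)|^{\vartheta}$ for some $c>0$ and $\vartheta\in(0,1)$.
\end{assumption}

This \L{}ojasiewicz inequality holds for real-analytic functions and for $C^2$ semialgebraic functions~\cite{Loj,Kur}.

\begin{theorem}\label{thm:pos}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, with $\lambda_8>0$ and $\lambda_5+\rho<4\lambda_1$. If $x(t)$ is bounded, then it has finite length, and there is a critical point $x^*$ with $\|x(t)-x^*\|\le Ce^{-ct}$ for some $c,C>0$.
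\end{theorem}

The critical point may be degenerate and non-isolated. The theorem covers the RMSProp flow ($\lambda_4=\lambda_7=\theta=0$) at every forgetting rate, because $\lambda_1$ then does not affect $x$ and may be taken large. The two theorems together give the following characterization.

\begin{corollary}\label{cor:3}
Let Assumptions~\ref{as:1}--\ref{as:2} hold and let $\lambda_5+\rho<4\lambda_1$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\lambda_8>0$.
\item[(ii)] On every $C^2$ semialgebraic function, every bounded trajectory converges.
\item[(iii)] On every convex, coercive, piecewise polynomial $C^2$ function on $\R^4$ with bounded Hessian, every bounded trajectory converges.
\end{enumerate}
\end{corollary}

\section{Discussion and conclusions}

For the continuous-time models of Adam, AdaBelief, and AdamSSM in~\cite{CC}, the conclusion $\nabla f(x(t))\to0$ cannot be improved to point convergence by assuming convexity, coercivity, and semialgebraicity, or by tuning the hyperparameters within the range considered there. Reshaping the second-moment filter as in AdamSSM does not help. A direct gradient term does, however small it is.

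The results concern the deterministic flow. The non-convergent motion takes place at very small gradients, so we make no claim about training runs with a fixed stabilizer. The number $\delta$ depends on the hyperparameters, and we have not estimated it. We leave open whether a (necessarily different) example exists among polynomials or in dimension two or three. We also leave open the range $\lambda_8>0$, $\lambda_5+\rho\ge4\lambda_1$.

\appendix
\section{Supplemental material}

Throughout, $a=\lambda_1$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

\subsection{Proof of Proposition~\ref{prop:1}}

\begin{proof}
(a) If $\lambda_4=0$, then $\phi(t)=e^{-\lambda_5t}$, $\rho=\lambda_5$, and we take $\kappa=1$. If $\lambda_4>0$, the denominator of the transfer function is positive at $s=0$ and negative at $s=-\lambda_3$. Its roots $-\rho,-\rho'$ therefore satisfy $0<\rho<\lambda_3<\rho'$, and
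\[
\phi(t)=\kappa e^{-\rho t}+(1-\kappa)e^{-\rho't},\qquad \kappa=\frac{\lambda_3-\rho}{\rho'-\rho}\in(0,1).
\]
Here $-\dot\phi/\phi$ decreases from $\rho+\rho'-\lambda_3=\lambda_5$ to $\rho$. In both cases $\phi(0)=1$, $\rho\phi\le-\dot\phi\le\lambda_5\phi$, and $\phi(t+s)\ge\kappa e^{-\rho(t+s)}\ge\kappa e^{-\rho s}\phi(t)$. Substituting these into~\eqref{eq:filt} gives~\eqref{eq:F}.

(b) Let $K_i$ be the $i$th term of $K$. For any $\lambda_8\ge0$, differentiation and~\eqref{eq:F} give
\begin{align}
\dot K_i=\frac{\lambda_7\mu_ig_i}{\alpha\sqrt{\nu_i}}-\Big(2a+\frac{\dot\alpha}{\alpha}+\frac{\dot\nu_i}{2\nu_i}\Big)K_i
\le\frac{\lambda_7\mu_ig_i}{\alpha\sqrt{\nu_i}}-\Big(r_0-\frac{|\dot\alpha|}{\alpha}\Big)K_i, \label{eq:K}
\end{align}
where $r_0=2a-\lambda_5/2>0$. For $\lambda_8=0$ this yields $\dot E\le-r_0K+(|\dot\alpha|/\alpha)E$. Hence $E(t)\exp(-\int_0^t|\dot\alpha|/\alpha)$ is nonincreasing, and the claims on $E$ and $K$ follow. Coercivity bounds $x$, and hence the other states. Since $\nu_i(t)\ge\phi(t)\nu_i(0)>0$, the solution is global.
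\end{proof}

\subsection{Proof of Proposition~\ref{prop:2}}

\begin{proof}
The exponent $p$ is even and at least $18$. The Hessian of $u^p(25+s^2)$ has nonnegative diagonal and determinant $2pu^{2p-2}(25(p-1)-(p+1)s^2)$, which is nonnegative for $|s|\le4$. The other terms of~\eqref{eq:f0} are convex everywhere. Thus $f_0$ is convex on $\{\|x\|\le3\}$. The forms $z,q,u_+$ are linearly independent, so the zero set of $f_0$ is $X^*$.

Let $\chi''$ be the multiple of $[1-s^2]_+^k$ with integral one, and let $\chi=0$ on $(-\infty,-1]$. Then $\chi(s)=s$ for $s\ge1$ and $0\le\chi'\le1$. Put $h(x)=(1+\max_{\|y\|\le3}f_0(y))(\|x\|^2-7)$ and define
\[
f_\delta=f_0+\chi(h-f_0)\ \text{ on }\{\|x\|\le3\},\qquad f_\delta=h\ \text{ elsewhere}.
\]
Then $f_\delta=f_0$ for $\|x\|^2\le6$ and $f_\delta=h$ for $\|x\|^2\ge8$. The map $(s,s')\mapsto s+\chi(s'-s)$ is convex and nondecreasing in each argument. So $f_\delta$ is locally convex, hence convex. The remaining properties follow from the definition and $\chi\ge0$.
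\end{proof}

\subsection{Proof of Theorem~\ref{thm:neg}}

We absorb $\lambda_7$ into $\alpha$, so that $\lambda_7=1$. We first analyze one passage from wall to wall, then start and iterate the passages, and finally study $x_4$.

Until the end of the proof of Lemma~\ref{lem:1}, the constants $c$, $C$, and those in $O(\cdot)$ depend only on $k$, $\alpha$, and the parameters of the algorithm. We choose $\delta$ small in terms of them, and then a scale $Z$ small in terms of $\delta$. The symbol $o(\cdot)$ refers to $Z\to0$ with $\delta$ fixed, uniformly over the solutions and times considered.

\paragraph{Notation.}
Consider a solution that stays in $\{\|x\|^2<6\}$, where $f=f_0$. Put $w_\pm=[u_\pm]_+^k$. For $i\le3$, split the gradient as
\[
g_i=\sigma_i+n_i^+w_++n_i^-w_-,\qquad n^+=(-\delta^6,-2\delta^6,1),\quad n^-=(-2\delta^6,-\delta^6,-1).
\]
With $r^2=z^2+\delta^{-9}q^2$, and up to errors $O(|u_+|^{p-1}+|u_-|^{p-1})$,
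\begin{align}
\sigma_1=r^{p-2}(z-2\delta^{-5}q),\qquad \sigma_2=r^{p-2}(z+2\delta^{-5}q),\qquad \sigma_3=\delta^{-9}r^{p-2}q. \label{eq:sig}
\end{align}
Let $N_\pm$ be the filtered signals with inputs $w_\pm^2$ and $N_\pm(0)=0$. Put
\[
M=\sqrt{N_++N_-},\qquad \omega=N_-/M^2\in[0,1].
\]
Let $D^2$ be the filtered signal with input $\sum_{i\le3}(\sigma_i-\theta\mu_i)^2$ and initial value $\sum_{i\le3}\nu_i(0)$.

Since $u_++u_-=-3\delta^6z$, we have $w_+w_-=0$ whenever $z>0$. If $z>0$ on $[0,t]$ and $M(t)>0$, Minkowski's inequality in~\eqref{eq:filt} therefore gives, at time $t$,
\begin{align}
\big|\sqrt{\nu_1}-\delta^6M\sqrt{1+3\omega}\big|\le D,\quad
\big|\sqrt{\nu_2}-\delta^6M\sqrt{4-3\omega}\big|\le D,\quad
\big|\sqrt{\nu_3}-M\big|\le D. \label{eq:mink}
\end{align}

The reflection $(x_1,x_2,x_3,x_4)\mapsto(x_2,x_1,-x_3,-x_4)$ preserves $f_0$. Applied to $x$ and $\mu$, with the first two entries of $\zeta$ and $\nu$ exchanged, it maps solutions to solutions. It preserves $z,M,D$, changes the signs of $q$ and $\mu_3$, and exchanges the labels $+$ and $-$.

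Given a time $t_0$, call $Z=z(t_0)$ its \emph{size}. Define the constants
\[
P=Z^{p-1}=Z^{6k+5},\qquad \gamma=\delta^{-2}P,\qquad \ell=\delta^7Z,
\]
and the rescaled variables
\[
Q=\frac q\ell,\qquad U=\frac{u_+}\ell,\qquad Y=\frac{\mu_3}\gamma,\qquad m=\frac{\alpha M\ell}\gamma,\qquad \tau(t)=\int_{t_0}^t\frac{ds}{m(s)}.
\]
Thus $m\dot Q=\alpha M\dot q/\gamma$ and $m\dot U=\alpha M\dot u_+/\gamma$. We abbreviate $w=w_+$ and $W=W(u_+)$. We call $t_0$ \emph{admissible} if $z>0$ on $[0,t_0]$ and the following hold at $t_0$:
\begin{enumerate}
\item[(S1)] $0\le u_+\le Z^6/2$, \ $|Q|\le2$, \ $|Y|\le2$, \ $|\mu_1|,|\mu_2|\le2P$;
\item[(S2)] $m\ge\delta^2$, \ $m^2\omega\le1$, \ $M\le Z^{6k}$, \ $D\le\gamma/\delta$;
\item[(S3)] $wW\le\delta\gamma M$, \ $MW\le\delta\gamma^2$;
\item[(S4)] $Y\le-1/2$ or $m\ge Z^{-1/2}$.
\end{enumerate}

\begin{lemma}\label{lem:1}
For every sufficiently small $\delta$ there is $Z_\delta>0$ with the following property. Let $t_0$ be admissible with size $Z\le Z_\delta$, and put $t_2=t_0+\frac1{2\rho}\log(1/Z)$. Then there is $t_*>t_2$ such that
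\begin{enumerate}
\item[(i)] $|z-Z|\le\delta Z$, $|q|\le10\ell$, and $|u_\pm|\le4\delta^6Z$ on $[t_0,t_*]$;
\item[(ii)] $u_+=o(Z)$ on $[t_0,t_2]$;
\item[(iii)] $t_*$ is admissible for the reflected solution, with size between $(1-5\delta^2)Z$ and $(1-4\delta^2)Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix
\[
C_1=\frac{100}{\lambda_6\inf\alpha},\qquad C_2=3+\tfrac12\lambda_6C_1\sup\alpha,\qquad R=2C_2+12.
\]
Let $t_*>t_0$ be the first time at which one of the inequalities
\begin{align}
\tau<4/\delta,\quad |z-Z|<\delta Z,\quad |Q|<10,\quad |Y|<R,\quad u_+<Z^6,\quad u_-<0 \label{eq:boot}
\end{align}
fails. All estimates below are on $[t_0,t_*]$. There $w_-=0$, and (i) holds because $u_++u_-=-3\delta^6z$. We will show that only the last inequality can fail.

\emph{Step 1: basic estimates.}
Since $M^2$ is a filtered signal and $\alpha\asymp1$, \eqref{eq:F} gives
\begin{align}
m(s)\le Ce^{\rho(t-s)/2}m(t)\qquad(t_0\le s\le t). \label{eq:mdec}
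\end{align}
Hence $m\ge c\delta^2$ up to time $t_0+1$. Integrating $1/m$ over $[t-1,t]$ gives
\begin{align}
m(t)\ge c/\tau(t)\qquad(t\ge t_0+1). \label{eq:mtau}
\end{align}
So $m\ge c\delta^2$ throughout. From $w\le Z^{6k}$, (S2), and~\eqref{eq:F} we get $M\le CZ^{6k}$. Thus $m$ is bounded above, and $t_*<\infty$. As $Z^{6k+6}=\delta^2Z\gamma$, we also have
\begin{align}
W=o(\gamma),\qquad MW\le M[u_+]_+w\le o(1)\,\gamma w. \label{eq:small}
\end{align}

By~\eqref{eq:sig} and (i), $\sigma_i=P(1+O(\delta))$ for $i=1,2$, and $|\sigma_3|\le11\gamma$. The wall force cancels in the combinations $\pi_i=\mu_i+i\delta^6\mu_3$:
\begin{align}
\dot\pi_i=a(\sigma_i+i\delta^6\sigma_3-\pi_i),\qquad i=1,2. \label{eq:pi}
\end{align}
Since $\delta^6\gamma=\delta^4P$, it follows that $|\mu_1|,|\mu_2|\le3P$. Then~\eqref{eq:F} gives
\begin{align}
D(t)^2\le e^{-\rho(t-t_0)}\gamma^2/\delta^2+C\gamma^2. \label{eq:D}
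\end{align}
In particular $D/(\delta^6M)\le CZ/m=o(1)$. So the three approximations in~\eqref{eq:mink} have relative error $o(1)$, and~\eqref{eq:x} yields $\alpha M|\dot x_i|\le C\delta^{-4}\gamma$ for $i=1,2$. Consequently
\begin{align}
m|\dot z|\le C\delta^3Z,\qquad m|\dot Q|\le C,\qquad m\dot U=-Y+O(\delta^2). \label{eq:vel}
\end{align}
Using $\tau\le4/\delta$, we obtain $|z-Z|\le C\delta^2Z$. So the second inequality of~\eqref{eq:boot} does not fail at $t_*$. Returning to~\eqref{eq:sig} and~\eqref{eq:pi} with this improved bound, we get
\begin{align}
\sigma_3=\gamma(Q+O(\delta^2)),\qquad \mu_i=P\big(1+O(\delta^2+e^{-a(t-t_0)})\big)\quad(i=1,2). \label{eq:fine}
\end{align}

\emph{Step 2: the rebound is bounded.}
We have $\dot\mu_3=a(w+\sigma_3-\mu_3)$ with $w\ge0$, so $\mu_3\ge-11\gamma$. By~\eqref{eq:vel}, $\alpha M\dot u_+\le12\gamma$. We claim that
\begin{align}
wW<C_1\gamma M. \label{eq:bar}
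\end{align}
This holds at $t_0$ by (S3). At a first time of equality, $w>0$ and $M/w=W/(C_1\gamma)=o(1)$, so~\eqref{eq:F} gives $\dot M\ge\lambda_6w^2/(4M)$. At that time
\[
\frac{d}{dt}(wW)=\frac{2k+1}{k+1}w^2\dot u_+\le\frac{24\gamma w^2}{\alpha M}<C_1\gamma\dot M,
\]
which is impossible at a first time of equality. This proves~\eqref{eq:bar}.

Now let $\Psi=(\mu_3-C_2\gamma)^2/(2a)+\alpha MW$. Then
\[
\dot\Psi=(\mu_3-C_2\gamma)(w+\sigma_3-\mu_3)+w\,\alpha M\dot u_++\dot\alpha MW+\alpha\dot MW.
\]
Here $\alpha M\dot u_+\le-\mu_3+\gamma$ by~\eqref{eq:vel}, and $\dot\alpha MW\le\gamma w$ by~\eqref{eq:small}. Also $\dot MW\le\lambda_6w^2W/(2M)\le\frac12\lambda_6C_1\gamma w$ by~\eqref{eq:F} and~\eqref{eq:bar}. By the choice of $C_2$, Young's inequality, and~\eqref{eq:small},
\begin{align*}
\dot\Psi&\le(\mu_3-C_2\gamma)(\sigma_3-\mu_3)-\gamma w\\
&\le-\tfrac12(\mu_3-C_2\gamma)^2+\tfrac12(C_2+11)^2\gamma^2-\gamma w
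\ \le\ -a\Psi+\tfrac12(C_2+11)^2\gamma^2.
\end{align*}
By (S1) and (S3), $\Psi\le(C_2+11)^2\gamma^2/(2a)$ at $t_0$, and hence throughout. Therefore
\begin{align}
|Y|\le R-1,\qquad MW\le C\gamma^2. \label{eq:reb}
\end{align}
Together with~\eqref{eq:bar}, this gives
\[
[u_+]_+^{3k+2}=(k+1)^2wW^2\le C\gamma^3=C\delta^{-6}Z^{6(3k+2)+3}.
\]
So $[u_+]_+=o(Z^6)$. Thus the fourth and fifth inequalities of~\eqref{eq:boot} do not fail at $t_*$. By (S1) and~\eqref{eq:vel}, failure of the first, third, or sixth requires
\begin{align}
\tau(t_*)\ge c. \label{eq:taulow}
\end{align}

\emph{Step 3: the collision causes a long stall.}
Up to time $t_0+Z^4$ we have $\tau\le CZ^4/\delta^2=o(1)$. So $t_*>t_0+Z^4$ by~\eqref{eq:taulow}. We claim that $m(t_1)\ge Z^{-1/2}$ for some $t_1\in[t_0,t_0+Z^4]$.

Suppose not. Then $Y(t_0)\le-1/2$ by (S4). By the Cauchy--Schwarz inequality and~\eqref{eq:filt},
\[
\int_{t_0}^{t_0+Z^4}w\,dt\le CZ^2M(t_0+Z^4)\le CZ^{3/2}\gamma/\ell=o(\gamma).
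\]
Hence $Y\le-1/2+o(1)$ on this interval. By~\eqref{eq:vel}, $\dot u_+\ge\ell/(4m)\ge\delta^7Z^{3/2}/4$ there. So $u_+(t_0+Z^4)\ge\delta^7Z^{11/2}/4>Z^6$, contradicting~\eqref{eq:boot}.

By the claim and~\eqref{eq:mdec}, $m\ge cZ^{-1/4}$ on $[t_1,\min\{t_2,t_*\}]$, so $\tau=o(1)$ there. Now~\eqref{eq:taulow} gives $t_*>t_2$. By~\eqref{eq:vel}, $U$, $Q$, and $z/Z$ change by $o(1)$ on $[t_0,t_2]$. Since $U(t_0)=o(1)$, this proves (ii).

The input of $N_-$ vanishes, so~\eqref{eq:F} and (S2) give, for $t\ge t_1$,
\begin{align}
\omega(t)\le\frac{N_-(t_1)}{\kappa M(t_1)^2}\le\frac{N_-(t_0)}{\kappa M(t_1)^2}\le C\,\frac{m(t_0)^2\omega(t_0)}{m(t_1)^2}\le CZ. \label{eq:om}
\end{align}

\emph{Step 4: the trajectory reaches the opposite wall.}
On $[t_2,t_*]$, equations~\eqref{eq:mink}, \eqref{eq:fine}, and~\eqref{eq:om} give
\[
\alpha M\dot x_1=-\delta^{-4}\gamma(1+O(\delta^2)),\qquad \alpha M\dot x_2=-\tfrac12\delta^{-4}\gamma(1+O(\delta^2)).
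\]
On this interval the dynamics therefore reduce to
\begin{equation}
\begin{aligned}
m\dot Q&=1-Y+O(\delta^2), &\qquad \dot Y&=a\big(Q+w/\gamma-Y+O(\delta^2)\big),\\
m\dot U&=-Y+O(\delta^2), & m\dot z&=-\tfrac32\delta^3Z(1+O(\delta^2)).
\end{aligned}\label{eq:red}
\end{equation}
Define
\[
\mathcal E=\frac{(Q-1)^2}2+\frac{(Y-1)^2}{2am}+\frac W{\ell\gamma}.
\]
The last term has derivative $(w/\gamma)\dot U$. Since $t_2\ge\frac1{2\rho}\log(1/Z)$ and $\dot\alpha\to0$, we have $\dot m/m\ge-\lambda_5/2-o(1)$. Using~\eqref{eq:red} and $\lambda_5<4a$, we find
\begin{align}
m\dot{\mathcal E}=-\Big(1+\frac{\dot m}{2am}\Big)(Y-1)^2-\frac w\gamma\big(1+O(\delta^2)\big)+O(\delta^2)\le-c(Y-1)^2+C\delta^2. \label{eq:en}
\end{align}
By~\eqref{eq:reb}, the last two terms of $\mathcal E$ are at most $C/m$. So $\mathcal E(t_2)\le9/2+o(1)$. Integrating~\eqref{eq:en} with $\tau\le4/\delta$ gives $\mathcal E\le5$. Hence $|Q|<5$, and the third inequality of~\eqref{eq:boot} does not fail.

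By~\eqref{eq:red} and Step 3, $U-Q+\tau$ changes by $O(\delta)$ on $[t_0,t_*]$. Since $u_-/\ell=-3z/(\delta Z)-U$, we get
\begin{align}
|U+\tau|\le8,\qquad |u_-/\ell+3/\delta-\tau|\le9. \label{eq:pos}
\end{align}
As $u_-\le0$, we have $\tau\le3/\delta+9$, so the first inequality of~\eqref{eq:boot} does not fail either. We conclude that
\[
u_-(t_*)=0,\qquad \tau(t_*)=3/\delta+O(1),\qquad z(t_*)=Z\big(1-\tfrac92\delta^2+O(\delta^3)\big).
\]

\emph{Step 5: the arrival is admissible.}
Define $t_3\in(t_2,t_*)$ by $\tau(t_3)=9$. By~\eqref{eq:pos}, $w=0$ on $[t_3,t_*]$. There~\eqref{eq:F} gives $m(t)\ge ce^{\rho(t_*-t)/2}m(t_*)$, and therefore $\tau(t_*)-9\le C/m(t_*)$. With~\eqref{eq:mtau}, this shows
\begin{align}
m(t_*)\asymp\delta. \label{eq:mend}
\end{align}
Let $L=\rho^{-1}\log(1/\delta)$. By~\eqref{eq:mdec}, $m(t)\le C\sqrt\delta$ whenever $t\ge t_*-L$. On the other hand $m(t_3)\ge c$ by~\eqref{eq:mtau}. Thus $t_3<t_*-L$, and on $[t_*-L,t_*]$ we have $w=0$ and $m\le1$. On that interval~\eqref{eq:red} gives
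\[
-\frac d{dt}\big[(Q-1)(Y-1)\big]\le\Big(1+\frac a2\Big)\frac{(Y-1)^2}m-\frac a2(Q-1)^2+\frac{C\delta^2}m.
\]
Take a small constant $\eta>0$, independent of $\delta$, and put $H=\mathcal E-\eta(Q-1)(Y-1)$. Then $H\asymp\mathcal E$ because $m\le1$, and~\eqref{eq:en} gives $\dot H\le-cH+C\delta^2/m$. Hence $\mathcal E(t_*)\le C(e^{-cL}+\delta)$, which tends to zero with $\delta$. So $Q(t_*)$ and $Y(t_*)$ lie in $[3/4,5/4]$.

Now reflect the solution and rescale with the new size $z(t_*)$. This changes $P,\gamma,\ell$ by factors $1+O(\delta^2)$. The new $u_+$ is zero, which gives (S3). The bounds just proved for $Q$ and $Y$, together with~\eqref{eq:fine}, give (S1) and the first alternative of (S4). Finally, \eqref{eq:mend} gives $\delta^2\le m\le1$ and $M\le C\delta^{-8}Z^{6k+4}$, while~\eqref{eq:D} and $t_*>t_2$ give $D\le C\gamma$. These imply (S2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
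Fix $\delta$ as in Lemma~\ref{lem:1}. From now on, constants may depend on $\delta$.

\emph{The first admissible time.}
For a small $Z>0$, put $\bar\nu=Z^{2p-2}$ and
\[
\mathcal O=\big\{Z<z<2Z,\ \ |q|<\delta^7Z,\ \ Z^{6+1/k}<u_+<2Z^{6+1/k},\ \ |x_4|<1\big\}.
\]
This set is open and nonempty, and $\sup_{\mathcal O}f=o(1)$. By Propositions~\ref{prop:1}(b) and~\ref{prop:2}, solutions starting in $\mathcal O$ are bounded and stay in $\{\|x\|^2<6\}$.

For both values of $\theta$ and for $t\le1$, the Cauchy--Schwarz inequality and~\eqref{eq:filt} give
\[
|\mu_i(t)|\le a\int_0^t|g_i-\theta\mu_i|\,ds\le C\sqrt{t\,\nu_i(t)}.
\]
Thus $\|x(t)-x(0)\|\le Ct^{3/2}$, whatever $\nu(0)$ is. Let $T_0=Z^{4+1/k}$. On $[0,T_0]$ the displacement is $o(Z^{6+1/k})$, so $w\asymp Z^{6k+1}$, $w_-=0$, and $|\sigma_i|\le CZ^{p-1}$. At $T_0$ we therefore have
\[
W\asymp Z^{6k+7+1/k},\qquad M\asymp Z^{6k+3+1/(2k)},\qquad m\asymp Z^{-1+1/(2k)},\qquad \omega=0.
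\]
We also have $|Q|\le1+o(1)$, $|\mu_i|\le CZ^{p-1+1/k}$ for $i\le3$, and $D^2\le(3+o(1))Z^{2p-2}$. Comparing exponents verifies (S1)--(S4). So $T_0$ is admissible, with size at most $Z_\delta$, once $Z$ is small. We fix such a $Z$. From here on, constants may also depend on the solution.

\emph{Iteration and proof of (b).}
Apply Lemma~\ref{lem:1} alternately to the solution and to its reflection. We obtain times $T_0<T_1<\cdots$ and sizes $Z_n=z(T_n)$ with
\[
1-5\delta^2\le Z_{n+1}/Z_n\le1-4\delta^2,\qquad T_{n+1}-T_n>L_n:=\tfrac1{2\rho}\log(1/Z_n)\ge c(n+1).
\]
By Lemma~\ref{lem:1}(i), $z,q,u_+$ tend to zero, and hence so do $x_1,x_2,x_3$. For $t\in[T_n,T_{n+1}]$ we have $t\ge cn^2$ and $f\ge z^p/p\ge ce^{-Cn}$. Since $z>0$ on $[0,T_0]$, this proves (b).

\emph{Proof of (a).}
The fourth component of the gradient is
\begin{align}
g_4=2u_+^p(x_4-1)+2u_-^p(x_4+1)+\operatorname{sign}(x_4)\,[|x_4|-2]_+^k. \label{eq:g4}
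\end{align}
Suppose that the limit $E_\infty$ of $E$ is positive. Since $K$ is integrable and $x_1,x_2,x_3\to0$, we have $\int_t^{t+1}|W(|x_4|-2)-E_\infty|\,ds\to0$. By~\eqref{eq:g4}, $\liminf_{t\to\infty}\int_t^{t+1}g_4^2\,ds>0$.

Since $\nu_4$ is bounded, $\mu_4$ is square integrable. Its derivative is bounded, so $\mu_4\to0$ by Barbalat's lemma. Then~\eqref{eq:filt} gives $\liminf\nu_4>0$, so $\dot x_4\to0$. Hence $g_4$ and $\dot\mu_4$ are uniformly continuous. Barbalat's lemma now gives $\dot\mu_4\to0$, so $g_4\to0$, a contradiction. Therefore $f(x(t))\to0$. It follows that $x(t)$ approaches $X^*$ and $\nabla f(x(t))\to0$.

\emph{Proof of (c).}
Let $\Gamma=Z_n^p$ on $[T_n,T_{n+1})$ and $\Gamma=Z_0^p$ on $[0,T_0)$. By Lemma~\ref{lem:1}(i) and $u_++u_-=-3\delta^6z$, we have $u_+^p+u_-^p\asymp\Gamma$. Put $\eta=\min\{a/2,\rho/4\}$. The function $\Gamma$ is nonincreasing, it drops by bounded factors, and the gaps between its drops tend to infinity. Hence
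\begin{align}
\Gamma(s)\le Ce^{\eta(t-s)/2}\,\Gamma(t)\qquad(0\le s\le t). \label{eq:slow}
\end{align}
In particular $e^{\eta t}\Gamma(t)\to\infty$. Integrating~\eqref{eq:mu} and~\eqref{eq:F} gives the following implication, for any $t\ge0$ and any number $B\ge\Gamma(t)$:
\begin{align}
|g_4(s)|\le Be^{\eta(t-s)}\ \text{ on }[0,t]\quad\Longrightarrow\quad|\mu_4(s)|+\sqrt{\nu_4(s)}\le CBe^{\eta(t-s)}\ \text{ on }[0,t]. \label{eq:imp}
\end{align}
Here $C$ does not depend on $t$ or $B$. The initial value $\nu_4(0)$ is absorbed because $Be^{\eta t}\ge c$.

Suppose that $x_4(t)\to x_4^*$. We treat $x_4^*\ge0$; the other case is symmetric, with odd $n$ in place of even $n$.

First let $0\le x_4^*<2$. The last term of~\eqref{eq:g4} eventually vanishes, so $|g_4|\le C\Gamma$ at all times. By~\eqref{eq:slow} and~\eqref{eq:imp}, $|\mu_4|+\sqrt{\nu_4}\le C\Gamma$. Let $n$ be large and even. On $[T_n,T_n+L_n]$, Lemma~\ref{lem:1}(ii) shows that $u_+^p/\Gamma$ is uniformly small, so $g_4\ge c\Gamma$ there. Since $\Gamma$ is constant on this interval and $L_n\to\infty$, equation~\eqref{eq:mu} gives $\mu_4\ge c\Gamma/2$ on its second half. Hence $\dot x_4\le-c$ on intervals of unbounded length, which contradicts convergence.

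Now let $x_4^*\ge2$. For large $t$ we have $g_4\asymp G$, where $G=\Gamma+[x_4-2]_+^k$. Since $\frac d{dt}(e^{at}\mu_4)\ge ce^{at}\Gamma\to\infty$, there is $t'$ such that $g_4\asymp G$ and $\mu_4>0$ on $[t',\infty)$. Then $x_4$ and $G$ are nonincreasing there. The function $e^{\eta t}G(t)$ is locally bounded and tends to infinity. So there are arbitrarily large $t$ with $e^{\eta s}G(s)\le2e^{\eta t}G(t)$ for all $s\in[t',t]$. For such $t$, \eqref{eq:imp} applies with $B=CG(t)$, and it gives $\sqrt{\nu_4}\le CG(t)$ on $[t-1,t]$. On the same interval $\mu_4\ge cG(t)$, because $\mu_4(t-2)>0$ and $g_4\ge cG(t)$ on $[t-2,t]$. Hence $x_4(t-1)-x_4(t)\ge c$ for arbitrarily large $t$, which again contradicts convergence.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:1}}

\begin{proof}
The parameters~\eqref{eq:b} satisfy Assumption~\ref{as:1} and have $\lambda_8=0$. The bias correction is smooth and positive on $[0,\infty)$ and tends to one, and its derivative decays exponentially. It therefore satisfies Assumption~\ref{as:2}, as does $\alpha\equiv1$.
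\end{proof}

\subsection{Proof of Corollary~\ref{cor:2}}

\begin{proof}
For $\epsilon=0$ the trajectory has no limit, so its length is infinite. On any interval $[0,T]$, each $\nu_i$ is at least $\phi(T)\nu_i(0)>0$, for every $\epsilon\ge0$. By continuous dependence on parameters, the length on $[0,T]$ is continuous at $\epsilon=0$. Letting $T\to\infty$ gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pos}}

\begin{proof}
Constants may depend on the trajectory, and all differential inequalities are for large $t$. By hypothesis $r_0=2a-\lambda_5/2>\rho/2$. Fix $r\in(\rho/2,r_0)$. For a small $\eta>0$, put
\[
K=\frac{\lambda_7+\eta}{2a\alpha}\sum_i\frac{\mu_i^2}{\sqrt{\nu_i}},\qquad E=f(x)+K.
\]
The computation~\eqref{eq:K}, with $\lambda_7+\eta$ in place of $\lambda_7$, and Young's inequality give
\[
\dot E\le\sum_i\frac{\eta\mu_ig_i-\lambda_8g_i^2}{\alpha\sqrt{\nu_i}}-\Big(r_0-\frac{|\dot\alpha|}\alpha\Big)K
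\le-\frac{\lambda_8}{2\alpha}\sum_i\frac{g_i^2}{\sqrt{\nu_i}}-\Big(r_0-\frac{|\dot\alpha|}\alpha-\frac{a\eta}{\lambda_8}\Big)K.
\]
For $\eta$ small enough, we obtain
\begin{align}
\dot E\le-rK-c\sum_i\frac{g_i^2}{\sqrt{\nu_i}},\qquad\text{and hence}\qquad\sum_i\frac{g_i^2+\mu_i^2}{\sqrt{\nu_i}}\le-C\dot E. \label{eq:dis}
\end{align}
Since $x$ is bounded, all states are bounded and $E$ is bounded below. After subtracting a constant from $f$, we may assume that $E$ decreases to $0$. By~\eqref{eq:dis}, $\|g\|^2+\|\mu\|^2$ is integrable.

Define $S>0$ by
\[
\frac d{dt}S^2=-\rho S^2+\lambda_6\|g-\theta\mu\|^2,\qquad S(0)^2=\sum_i\nu_i(0).
\]
Then $S\to0$, and $\sqrt{\nu_i}\le S$ by~\eqref{eq:F}. Dividing by $2S$ and using~\eqref{eq:dis}, we find a constant $C_0$ with
\begin{align}
\dot S\le-\tfrac\rho2S-C_0\dot E. \label{eq:S}
\end{align}

Let $\mathcal X$ be the closure of the trajectory of $x$. The inequality in Assumption~\ref{as:3} also holds near non-critical points, trivially. Cover the compact set $\mathcal X\cap\{f=0\}$ by finitely many neighborhoods on which it holds. This gives $\beta\in(0,1)$ such that $\|\nabla f\|^2\ge c|f|^{1+\beta}$ at all points of $\mathcal X$ where $|f|$ is small. Since $f\le E\to0$, it follows that
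\[
\sum_i\frac{g_i^2}{\sqrt{\nu_i}}\ge\frac{\|g\|^2}S\ge c\,\frac{[f]_+^{1+\beta}}S.
\]
For every $c>0$, Young's inequality provides $C$ with $r[f]_+\le c[f]_+^{1+\beta}/S+CS^{1/\beta}$. Hence~\eqref{eq:dis} yields
\begin{align}
\dot E\le-rE+CS^{1/\beta}. \label{eq:E}
\end{align}

Because $S\to0$ and $1/\beta>1$, \eqref{eq:S} and~\eqref{eq:E} show that $J=S+(C_0+1)E$ satisfies $\dot J\le-cJ$. So $S=O(e^{-s_0t})$ for some $s_0\in(0,\rho/2)$. We now improve this exponent. Choose $\xi\in(1,1/\beta)$ with $\xi\rho/2<r$. Decrease $s_0$ if necessary, so that $\xi^js_0\ne\rho/2$ for all integers $j$.

Suppose that $S=O(e^{-st})$ with $0<s<\rho/2$. Then~\eqref{eq:E} gives $E=O(e^{-\xi st})$. By~\eqref{eq:S},
\[
\frac d{dt}(S+C_0E)\le-\tfrac\rho2(S+C_0E)+CE.
\]
If $\xi s<\rho/2$, this gives $S=O(e^{-\xi st})$, and we can repeat the argument. After finitely many repetitions, $E=O(e^{-s_1t})$ with $s_1>\rho/2$.

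Finally, $\sqrt{\nu_i}\ge ce^{-\rho t/2}$ by~\eqref{eq:F}. So~\eqref{eq:x} and~\eqref{eq:dis} give $\|\dot x\|^2\le-Ce^{\rho t/2}\dot E$. By the Cauchy--Schwarz inequality,
\[
\int_t^{t+1}\|\dot x\|\,ds\le C\big(e^{\rho t/2}E(t)\big)^{1/2}\le Ce^{-(s_1-\rho/2)t/2}.
\]
Summing over unit intervals proves finite length and exponential convergence. The limit is a critical point because $\|g\|^2$ is integrable.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:3}}

\begin{proof}
Theorem~\ref{thm:pos} shows that (i) implies (ii), and (iii) is a special case of (ii). If (i) fails, then Proposition~\ref{prop:2} and Theorem~\ref{thm:neg} show that (iii) fails.
\end{proof}

\end{document}
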